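# The cost of retaining the conjugate directions in Powell's basic procedure

Claude

*Autonomous unpublished manuscript*

Powell's basic procedure minimizes a quadratic in $n$ variables by exchanging a co-ordinate direction for a conjugate one on every iteration. This paper asks how much can be gained by choosing freely which co-ordinate direction is discarded, when line searches are exact and the other directions keep their order. A random quadratic is constructed whose condition number is at most any fixed $\kappa>1$, and for which the following hold with probability tending to one as $n$ increases, the constants depending on $\kappa$. Every sequence of discards, even one chosen with full knowledge of the function, brings the directions within $\exp(-cn/\log n)$ of linear dependence in $n/100$ iterations. A simple rule shows that this exponent is of the right order for the example. Any given rule that sees only the lines already searched gains just $O(\log^3 n)$ figures of accuracy in these iterations, whereas changing one variable at a time gains a number proportional to $n$.

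## 1. Introduction

Powell (1964) made two changes to the method of minimizing along the co-ordinate directions in turn. The first gives his basic procedure, which adds a conjugate direction on each iteration and so minimizes a quadratic in $n$ iterations, provided that the directions stay independent. He found that they can become nearly dependent, and that this matters beyond five variables. His second change is a test which prevents the determinant of the directions from falling, but which gives up termination in $n$ iterations. He regretted this loss, and also the reluctance of the test to accept new directions when $n$ is large.

There is an obvious way to seek both advantages. The proof of termination allows any remaining co-ordinate direction to be discarded, so one may keep all the conjugate directions and choose the discard carefully. This disposes of the example of Zangwill (1967), in which a zero step makes the directions exactly dependent. It is also the course taken by Brent (1973, Chapter 7), who applies the determinant criterion to the directions that are not yet conjugate. I know of no earlier lower bound that covers all such choices.

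Gaussian elimination gives grounds for optimism, because a discard acts as a pivot. Random triangular matrices are exponentially ill-conditioned (Viswanath and Trefethen, 1998), so a fixed order may be expected to do badly. On the other hand partial pivoting has polynomial growth on Gaussian matrices (Huang and Tikhomirov, 2024). Shah and Urschel (2026) show that every nonsingular matrix has a row ordering with polynomial growth, although randomized partial pivoting can give nearly exponential growth.

It will be proved that in Powell's procedure there may be no good ordering at all. The difference is that the vectors to be eliminated are not fixed in advance, but respond to the earlier pivots. Moreover the harm is done in exact arithmetic. On a well-conditioned quadratic, a rule without foreknowledge can need of order $n^2$ line searches to reach an accuracy that the co-ordinate directions provide in $O(n\log^3n)$.

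Section 2 defines the procedures, and Section 3 gives the example and the two lower bounds. Section 4 shows that each displacement is far from the span of its predecessors. Near dependence is deduced in Section 5, and slow convergence in Section 6. A rule that matches the first bound is given in Section 7, and the scope of the results is discussed in Section 8.

## 2. How the directions are exchanged

Let $f(x)=\frac12x^TAx-b^Tx$, where $A$ is positive definite, let $x^*=A^{-1}b$, and start from $x_0=0$. Vector norms are Euclidean, and $v(i)$ is the $i$th component of $v$. After $k$ iterations the discarded indices form the set $P_k=\{p_1,\dots,p_k\}$, and the other indices form $R_k$. The operator $\Pi_k$ sets to zero the components in $P_k$. The $k$th iteration is as follows.

(i) From $x_{k-1}$ minimize $f$ along each co-ordinate direction $e_i$, $i\in R_{k-1}$, in increasing order of $i$. Call the resulting displacement $d_k$.

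(ii) Minimize along $\xi_1,\dots,\xi_{k-1}$ in turn, and let $\xi_k$ be the total displacement from $x_{k-1}$.

(iii) Minimize along $\xi_k$ to obtain $x_k$.

(iv) Choose $p_k\in R_{k-1}$ and discard $e_{p_k}$.

The basic procedure is the case $p_k=k$. A rule for step (iv) is called *causal* if $p_k$ is a Borel function of the lines searched so far, the restrictions of $f$ to those lines, and a random seed independent of $f$. Discarding the co-ordinate direction that gave the greatest decrease is an example.

Put $V_k=\operatorname{span}(d_1,\dots,d_k)$. Suppose that $\xi_1,\dots,\xi_{k-1}$ are a conjugate basis of $V_{k-1}$ and that $x_{k-1}$ minimizes $f$ on $V_{k-1}$. Then (ii) ends at the minimum on $d_k+V_{k-1}$. Hence $\xi_k\in d_k+V_{k-1}$ is conjugate to $V_{k-1}$, and $x_k$ minimizes $f$ on $V_k$. This is Powell's induction. The directions remain independent as long as the pivots $d_k(p_k)$ are nonzero.

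Let $\delta_k$ be the least singular value of the matrix whose columns are the $n$ directions held after iteration $k$, each scaled to unit length. It is the distance of that matrix from singularity.

## 3. The example

Fix $0<\varepsilon\le\frac18$, and let $n=5N$ and $K=\lfloor n/100\rfloor$. Split vectors as $x=(x',x'')$, with $N$ and $4N$ components. The projections of a subspace $V$ on the two blocks are written $V'$ and $V''$, and $\Pi_k$ is applied to either block in the obvious way. Define

$$A=\begin{pmatrix}I&B\\B^T&I\end{pmatrix},\qquad B=\frac{\varepsilon}{\sqrt N}\,G,\qquad b=(b',0),\tag{1}$$

where the elements of the $N\times4N$ matrix $G$ and of $b'$ are independent standard normal variables. The letters $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. Throughout, $n$ is sufficiently large.

With probability $1-e^{-cn}$ we have $\|B\|\le4\varepsilon$, as is shown below. The condition number of $A$ is then at most $(1+4\varepsilon)/(1-4\varepsilon)$, which is as close to one as we please.

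The function is easy for the method that changes one variable at a time. Between sweeps of that method the error $y=x-x^*$ satisfies $y''=-B^Ty'$, and each sweep replaces $y'$ by $BB^Ty'$. Since $f(x)-f(x^*)=\frac12y'^T(I-BB^T)y'$, it follows that $K$ sweeps multiply $f(x)-f(x^*)$ by at most $16^{-K}$.

**Theorem 1.** For the function (1), with probability $1-O(1/n)$, all sequences of discards simultaneously give

$$\delta_k\le\exp(-ck/\log n),\qquad \log n\le k\le K.$$

For any one sequence fixed in advance, such as that of the basic procedure, $\delta_k\le e^{-ck}$ on the same range with probability $1-O(1/n)$.

**Theorem 2.** For the function (1) and any given causal rule, with probability $1-O(1/n)$,

$$f(x_K)-f(x^*)\ge\exp(-C\log^3n)\,\{f(x_0)-f(x^*)\}.$$

For a sequence fixed in advance, $\log^3n$ may be replaced by $\log^2n$. The constants do not depend on the rule.

## 4. Proof that each displacement is substantially new

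Put $\sigma=\varepsilon/8$. Let $\Omega$ be the event that $\|B\|\le4\varepsilon$, and that deleting at most $K$ rows of $B^T$ always leaves a matrix whose least singular value is at least $\sigma$.

For an $m\times N$ standard normal matrix with $m\ge N$, each of the events $s_{\max}>\sqrt m+\sqrt N+t$ and $s_{\min}<\sqrt m-\sqrt N-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). For the first use $m=4N$ and $t=\sqrt N$. For the second use $m=4N-K\ge3.95N$ and $t=0.85\sqrt N$. There are at most $(80e)^{N/20}<e^{0.27N}$ ways of deleting $K$ rows, and each fails with probability at most $e^{-0.36N}$. Hence $\Pr(\Omega)\ge1-e^{-cn}$.

On $\Omega$ the eigenvalues of $A$ lie in $[\frac12,\frac32]$. Also, because $(Ay)''=y''+B^Ty'$,

$$\sigma|y|\le2|y''|+|\Pi_k(Ay)''|\qquad\text{for all }y\text{ and all }k\le K.\tag{2}$$

Write $g_k=Ax_k-b$. For the function (1) the iteration reduces to

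$$d_k'=-\Pi_{k-1}g_{k-1}',\qquad d_k''=-\Pi_{k-1}B^Td_k',\qquad x_k\in V_k,\qquad g_k\perp V_k,\tag{3}$$

and it satisfies

$$\Pi_k(Az)''=0\qquad\text{for all }z\in V_k.\tag{4}$$

Indeed, (4) for $k-1$ and $b''=0$ give $\Pi_{k-1}g''_{k-1}=0$. The searches in (i) then give (3), and (3) gives $\Pi_{k-1}(Ad_k)''=0$, which continues the induction. Outside $\Omega$ we take (3) as the definition of the process. It is checked at the end of this section that the definition makes sense almost surely.

Consider a causal rule, a fixed sequence being a special case. Let $\mathcal H_k$ be generated by the seed, by $b$, and by the vectors

$$B^Td_1',\ Bd_1'',\ \dots,\ B^Td_{k-1}',\ Bd_{k-1}'',\ B^Td_k'.$$

Let $\mathcal F_k$ be generated by $\mathcal H_k$ and $Bd_k''$. Then $\mathcal H_k$ determines $d_k$ and the restriction of $f$ to $V_k'\times\mathbb R^{4N}$, and therefore $x_k$. Further, $\mathcal F_k$ determines $g_k'$. Every line searched in iteration $k$ lies in $V_k'\times\mathbb R^{4N}$ or in $x_{k-1}+(\mathbb R^N\times0)$, and $f$ is known on both sets. Thus $p_k$ is determined by $\mathcal H_k$. The rule is extended outside $\Omega$ so as to keep this property.

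Each vector multiplied by $B$ or $B^T$ is determined by the earlier products. Consequently, given $\mathcal H_k$, the matrix $B$ has the law of

$$\text{a known matrix}+S'\tilde BS'',\tag{5}$$

where $\tilde B$ is an independent copy of $B$, and $S'$ and $S''$ are the orthogonal projections on $(V_k')^\perp$ and $(V_{k-1}'')^\perp$. Given $\mathcal F_k$, the same holds with $V_k''$ in place of $V_{k-1}''$. This is the usual Gaussian conditioning argument (Bayati and Montanari, 2011). It follows by induction, since in suitable known orthonormal bases each product reveals at most one row or column of the unknown block.

If $\gamma$ is standard normal in $m$ dimensions, $a$ is fixed, and $s<m$ is a positive even integer, then

$$\mathbb E|a+\gamma|^{-s}\le\mathbb E|\gamma|^{-s}=\frac1{(m-2)(m-4)\cdots(m-s)}.\tag{6}$$

The inequality holds because a ball of given radius has greatest Gaussian measure when it is centred at the origin.

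**Lemma 1.** For $1\le k<K$ there is an almost surely positive variable $\chi_{k+1}$, determined by $\mathcal F_k$, such that $\mathbb E(\chi_{k+1}^{-s}\mid\mathcal H_k)\le2^{s/2}$ for all positive even $s\le N/3$, and such that on $\Omega$

$$\operatorname{dist}(d_{k+1},V_k)\ge c\,\chi_{k+1}\max(|d_k|,|d_{k+1}|).$$

*Proof.* Put $w=x_k-x_{k-1}$ and $\rho=\operatorname{dist}(x_k'',V_{k-1}'')$, and suppose first that $\Omega$ holds. Step (i) reduces $f$ by $\frac12|d_k|^2$, and the whole iteration reduces it by $\frac12w^TAw$. Hence $|d_k|^2\le\frac32|w|^2$. By (3), $|d_{k+1}'|\le|d_k'|+|Aw|$ and $|d_{k+1}''|\le\frac12|d'_{k+1}|$, so $|d_{k+1}|\le4|w|$.

Because $w$ is conjugate to $V_{k-1}$, every $z\in V_{k-1}$ satisfies $|x_k-z|\ge|w|/\sqrt3$. Applying (2) and (4) to $x_k-z$ gives $\rho\ge\sigma|w|/4$. Therefore

$$\max(|d_k|,|d_{k+1}|)\le16\rho/\sigma\qquad\text{on }\Omega.\tag{7}$$

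Now condition on $\mathcal H_k$, without assuming $\Omega$. Let $U\subset\mathbb R^N$ consist of the vectors that vanish on $P_k$ and are orthogonal to $V_k'$. Its dimension is at least $N-2k\ge0.9N$. By (5), the projection of $g_k'=x_k'+Bx_k''-b'$ on $U$ is a known vector plus $\varepsilon\rho N^{-1/2}\gamma$, where $\gamma$ is standard normal in $U$.

Define $\chi_{k+1}$ so that the length of this projection is $\varepsilon\rho\chi_{k+1}$, taking $\chi_{k+1}=1$ if $\rho=0$. The moment bound follows from (6). Since $U\times0$ is orthogonal to $V_k$, equation (3) gives $\operatorname{dist}(d_{k+1},V_k)\ge\varepsilon\rho\chi_{k+1}$. Inequality (7) completes the proof. ∎

It remains to check that the process does not break down. Fix a sequence of discards. Suppose that $d_1,\dots,d_k$ are rational functions of $(G,b')$ whose pivots are not identically zero, which is clear when $k=1$. The determinant of $(d_i^TAd_j)$ is positive almost everywhere on $\Omega$, so it is a nonzero rational function. Hence $x_k$ and $d_{k+1}$ are rational and are defined almost surely.

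The proof of Lemma 1 now applies, and shows that $d_{k+1}\ne0$ almost surely on $\Omega$. By (3), both of its blocks are then nonzero. Permuting the indices of $R_k$ within a block of the data permutes the corresponding components of $d_{k+1}$, so none of these components vanishes identically. This completes the induction. As there are finitely many sequences, almost surely all of them have nonzero pivots for $K$ iterations.

## 5. Proof that the directions become nearly dependent

Let $\alpha_{k,1}\le\dots\le\alpha_{k,k}\le1$ be the singular values of the map that restricts a vector of $V_k$ to its components in $P_k$. A good discard can protect a few vectors of $V_k$, so we follow an $r$-dimensional volume, where $r$ will be too large for the available choices to protect it.

For $k\ge r$ put $\Delta_k=\alpha_{k,1}\cdots\alpha_{k,r}$. This is the least factor by which the restriction multiplies volumes on an $r$-dimensional subspace of $V_k$. Let the columns of the $n\times r$ matrix $Z_k$ be corresponding orthonormal singular vectors in $V_k$. Define

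$$\phi_k=\frac{\operatorname{dist}(d_k,V_{k-1})}{|d_k|},\qquad\tau_k=\frac{|d_k(p_k)|}{|d_k|},\qquad\lambda_k=|Z_{k-1}^Te_{p_k}|,$$

the last for $k>r$ only.

**Lemma 2.**

(a) There is a unit vector $h_k\perp V_k$ with $|\Pi_kh_k|\le\alpha_{k,1}$. In particular $\delta_k\le\alpha_{k,1}$.

(b) $\prod_{i\le k}\alpha_{k,i}=\prod_{j\le k}\tau_j/\phi_j$.

(c) If $k>r$ and $\lambda_k>0$, then $\Delta_k\le\Delta_{k-1}\,\tau_k/(\phi_k\lambda_k)$.

*Proof.* For (a) we may assume that $\alpha=\alpha_{k,1}<1$. Some unit vector $u$ supported on $P_k$ has a projection $v$ on $V_k$ of length $\alpha$. Then $|\Pi_kv|^2\le|v|^2-(u^Tv)^2=\alpha^2-\alpha^4$, so $h_k=(u-v)/\sqrt{1-\alpha^2}$ serves.

Part (b) holds because $d_j(p_l)=0$ for $l<j$, so that the restrictions of $d_1,\dots,d_k$ to $P_k$ form a triangular matrix.

For (c), put $Z=Z_{k-1}$, $u=Z^Te_{p_k}/d_k(p_k)$ and $Y=Z-d_ku^T$. The columns of $Y$ lie in $V_k$. They agree with those of $Z$ on $P_{k-1}$ and vanish at $p_k$, so their restrictions to $P_k$ span the volume $\Delta_{k-1}$. On $u^\perp$ the map $Y$ equals the isometry $Z$, while $Yu/|u|$ is at distance at least $|u|\operatorname{dist}(d_k,V_{k-1})$ from the range of $Z$. Hence the columns of $Y$ span a volume of at least $\lambda_k\phi_k/\tau_k$. ∎

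Call iteration $k$ *regular* if $k>r$ and, for each of the two blocks, the rows of $Z_{k-1}$ belonging to that block and to $R_{k-1}$ form a matrix whose $r$ singular values are all at least $\sigma/2$. Put $\tilde\lambda_k=\lambda_k$ on regular iterations and $\tilde\lambda_k=1$ on the others. We have

$$\text{on }\Omega,\text{ iteration }k>r\text{ is regular if }\alpha_{k-1,r}\le\tfrac12.\tag{8}$$

To see this, let $z$ be a unit vector in the range of $Z_{k-1}$. Its part on $P_{k-1}$ has length at most $\frac12$. By (4), $\Pi_{k-1}z''=-\Pi_{k-1}B^Tz'$, which also has length at most $\frac12$. Thus $|\Pi_{k-1}z'|\ge1/\sqrt2$, and then $|\Pi_{k-1}z''|\ge\sigma/\sqrt2$.

Now fix a sequence of discards. Let $\Gamma_k$ be the group of orthogonal matrices that preserve the two blocks and fix $e_i$ for all $i\in P_k$. The transformation $(A,b)\mapsto(QAQ^T,Qb)$, $Q\in\Gamma_k$, preserves the law (1). Let $\mathcal G_k$ be the $\sigma$-field of events that are invariant under $\Gamma_k$. These fields increase with $k$.

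A matrix $Q\in\Gamma_{k-1}$ commutes with $\Pi_0,\dots,\Pi_{k-1}$, so by (3) it replaces $d_j$ by $Qd_j$ for $j\le k$. Choose the coefficients of $Z_{k-1}$ in the basis $d_1,\dots,d_{k-1}$ as a Borel function of the inner products of these vectors and of their components in $P_{k-1}$. Then $Z_{k-1}$ is replaced by $QZ_{k-1}$. It follows that the regularity of iteration $k$ is determined by $\mathcal G_{k-1}$, and that $\tau_k$ and $\tilde\lambda_k$ are determined by $\mathcal G_k$.

**Lemma 3.** If $s$ is a positive even integer and $2s\le r\le N/2$, then for $k\le K$

$$\mathbb E(\tau_k^s\mid\mathcal G_{k-1})\le\Big(\frac{2s}N\Big)^{s/2},\qquad\mathbb E(\tilde\lambda_k^{-s}\mid\mathcal G_{k-1})\le\Big(\frac{32N}{\sigma^2r}\Big)^{s/2}.$$

*Proof.* Conditional expectation given $\mathcal G_{k-1}$ is averaging over $\Gamma_{k-1}$. This replaces $e_{p_k}$ by a uniform unit vector $\theta$ in the $m$ remaining co-ordinates of its block, where $N/2\le m\le4N$. The first bound follows from

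$$\mathbb E\,\theta(1)^s=\frac{1\cdot3\cdots(s-1)}{m(m+2)\cdots(m+s-2)}\le(s/m)^{s/2}.$$

On a regular iteration, $|Z_{k-1}^T\theta|$ is at least $\sigma/2$ times the length $\ell$ of the projection of $\theta$ on a fixed $r$-dimensional subspace. The length and direction of a normal vector are independent, so (6), in dimensions $r$ and $m$, gives

$$\mathbb E\,\ell^{-s}\le\{m/(r-s)\}^{s/2}\le(8N/r)^{s/2}.$$

On the other iterations the second bound is trivial. ∎

*Proof of Theorem 1.* Put $L=\log n$ when all sequences are considered, and $L=1$ for a single sequence. In either case there are at most $e^{Lk}$ possibilities for the first $k$ discards. Let $s$ be the least even integer not below $L+3$, and put $\chi_1=1$.

For a fixed sequence and an interval $I\subset\{1,\dots,k\}$, multiply the conditional moment bounds of Lemmas 1 and 3, each in its own filtration, and apply Markov's inequality. Outside an event of probability $3e^{-sk}$ we obtain, on $\Omega$,

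$$\prod_{j\in I}\phi_j^{-1}\le e^kC_0^{|I|},\qquad\prod_{j\in I}\tau_j\le e^k\Big(C_0\sqrt{\frac sN}\Big)^{|I|},\qquad\prod_{j\in I}\tilde\lambda_j^{-1}\le e^k\Big(C_0\sqrt{\frac Nr}\Big)^{|I|}.\tag{9}$$

Here $C_0\ge1$ depends only on $\varepsilon$. Take $r=\lceil e^{12}C_0^6s\rceil$, so that $r\le CL$ and $C_0^3\sqrt{s/r}\le e^{-6}$.

Since $\sum_{k\ge\log n}3k^2e^{(L-s)k}=O(1/n)$, we may assume that $\Omega$ holds and that (9) holds for all the sequences considered, all $k\in[\log n,K]$ and all $I$. Fix such a sequence and such a $k$. By Lemma 2(b) and (9),

$$\prod_{i\le l}\alpha_{l,i}\le e^{2k}n^{-l/3},\qquad l\le k.\tag{10}$$

If $k\le r$, this gives $\alpha_{k,1}\le e^2n^{-1/3}\le e^{-k/r}$.

If $k>r$, let $l$ be the last iteration up to $k$ that is not regular, so that $l\ge r$. We claim that $\alpha_{l,i}>\frac12$ for all $i>r$. There is nothing to prove if $l=r$. Otherwise (8) gives $\alpha_{l-1,r}>\frac12$. Thus $V_{l-1}$ has a subspace of dimension $l-r$ on which restriction to $P_{l-1}$ keeps more than half of each length. This subspace lies in $V_l$, and $P_l\supset P_{l-1}$, which proves the claim.

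Now (10) gives $\Delta_l\le2^le^{2k}n^{-l/3}\le e^{2k-6l}$. Iterations $l+1,\dots,k$ are regular, so Lemma 2(c) and (9) give

$$\Delta_k\le e^{2k-6l}\,e^{3k-6(k-l)}=e^{-k}.$$

In both cases, therefore,

$$\alpha_{k,1}\le e^{-k/r},\qquad\log n\le k\le K,\tag{11}$$

and Lemma 2(a) completes the proof. ∎

## 6. Proof that the convergence is slow

The vector $h_k$ is almost orthogonal to all the search directions. This would be harmless if the error were almost orthogonal to $h_k$ too. The next lemma shows that a causal rule cannot arrange that. We choose $h_k$ as a Borel function of $V_k$ and $P_k$, and put $\eta_k=|x^*-x_k|$.

**Lemma 4.** For a causal rule and each $k\le K$, the following holds outside an event of probability $O(n^{-2})$. If $\Omega$ occurs and $\alpha_{k,1}\le\sigma/3$, then $|h_k^Tx^*|\ge n^{-16}\eta_k$.

*Proof.* Condition on $\mathcal F_k$. Then

$$B=\text{a known matrix}+\varepsilon N^{-1/2}\sum t_{ij}u_iv_j^T,$$

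where the $u_i$ and $v_j$ are orthonormal bases of $(V_k')^\perp$ and $(V_k'')^\perp$, and the $t_{ij}$ are fewer than $n^2$ independent standard normal variables. Consider

$$F(t)=h_k^TA^{-1}b=-\det\begin{pmatrix}A&b\\h_k^T&0\end{pmatrix}\Big/\det A.$$

Each variable enters $A$ through a matrix of rank two. Hence $F$ and its first partial derivatives are ratios of polynomials of degree at most four in each variable.

Such a function is seldom much smaller than its derivatives, an idea used for polynomials by Kane (2011). Let $\Phi$ be one of them, regarded as a function of one variable $t$. Either it vanishes identically, or its logarithmic derivative is a sum of at most eight terms $\pm1/(t-z)$. So $|d\Phi/dt|>n^6|\Phi|$ requires $t$ to be within $8n^{-6}$ of one of eight points, which has probability at most $64n^{-6}$.

Apply this to $F$ and to each of its first derivatives, in each variable. Outside an event of probability $O(n^{-2})$, every second derivative is at most $n^{12}|F|$ in modulus, and so

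$$\|\nabla^2F\|\le n^{14}|F|.\tag{12}$$

It remains to bound the left side from below under the hypotheses of the lemma. Put $y=A^{-1}h_k$. Then $\operatorname{dist}(y,V_k)\ge h_k^Ty\ge\frac23$ and $|\Pi_k(Ay)''|\le\sigma/3$. Also $\operatorname{dist}(x^*,V_k)\ge\eta_k/\sqrt3$ and $(Ax^*)''=0$. By (2) and (4), the projections of $y''$ and $(x^*)''$ on $(V_k'')^\perp$ have lengths at least $\sigma/6$ and $\sigma\eta_k/4$.

Let $v$ be a unit vector bisecting the smaller angle between the lines of these projections. Then

$$|v^Ty''|\,|v^T(x^*)''|\ge\sigma^2\eta_k/48.$$

Let $u\in\mathbb R^N$ be a unit vector orthogonal to $V_k'$, $y'$ and $(x^*)'$. Adding $\varepsilon N^{-1/2}uv^T$ to $B$ is a unit displacement of the variables $t$. If $E$ is the corresponding change in $A$, the second derivative of $F$ in this direction is

$$2y^TEA^{-1}Ex^*=\frac{2\varepsilon^2}N\,(v^Ty'')\,\big(v^T(x^*)''\big)\,(u,0)^TA^{-1}(u,0).$$

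Its modulus is at least $c\eta_k/n$, and (12) gives the result. ∎

*Proof of Theorem 2.* Use the value of $r$ from Section 5, with $L=\log n$ for a general causal rule and $L=1$ for a fixed sequence. Lemma 1, with $s$ near $N/3$, gives $\Pr(\chi_k<\frac12)\le2^{-s/2}\le e^{-cn}$. Hence, with probability $1-O(1/n)$, we have $\Omega$, inequality (11), the conclusion of Lemma 4 for all $k\le K$, and

$$\phi_k\ge c,\qquad|d_k|\ge c|d_{k-1}|,\qquad2\le k\le K.\tag{13}$$

Put $k_0=\lceil40r\log n\rceil$. Because $|d_{k+1}|\le C\eta_k$ and $|d_1|\ge|b|\ge\eta_0/2$, the second part of (13) gives

$$\eta_{k_0}\ge\exp(-Cr\log n)\,\eta_0.\tag{14}$$

Next let $k_0\le k\le j\le K$, and let $\pi_j$ be the length of the projection of $h_k$ on $V_j$, so that $\pi_k=0$. For $j>k$ the vector $d_j$ is supported on $R_k$, whence $|h_k^Td_j|\le\alpha_{k,1}|d_j|$. Orthogonalizing $d_j$ against $V_{j-1}$ gives

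$$\pi_j\le\pi_{j-1}+(\alpha_{k,1}+\pi_{j-1})/\phi_j.$$

By (11) and (13), it follows that $\pi_j\le\exp\{C_1(j-k)-k/r\}$ for a constant $C_1\ge1$.

Since $f$ does not increase, $\eta_j\le\sqrt3\,\eta_k$, and so $|x_j-x_k|\le3\eta_k$. Using $h_k^Tx_k=0$ we find

$$\eta_j\ge|h_k^Tx^*|-|h_k^T(x_j-x_k)|\ge(n^{-16}-3\pi_j)\,\eta_k.$$

If $j-k\le k/(2C_1r)$, then $\pi_j\le n^{-20}$, and consequently $\eta_j\ge n^{-17}\eta_k$.

Starting from $k_0$, steps of length $\lfloor k/(2C_1r)\rfloor\ge k/(4C_1r)$ reach $K$ after $O(r\log n)$ repetitions, the last step being shortened if necessary. Each step costs a factor of at most $n^{17}$. Together with (14) this gives $\eta_K\ge\exp(-Cr\log^2n)\,\eta_0$. Finally $r\le CL$, and $f(x_k)-f(x^*)$ lies between $\frac14\eta_k^2$ and $\frac34\eta_k^2$. ∎

## 7. A rule that matches the bound on dependence

The factor $\log n$ in Theorem 1 came from counting sequences, but it is a real gain that a causal rule can obtain.

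Let $J_k$ be the projection on $\operatorname{span}\{e_i:i\in R_k\}$ along $V_k$, and let $T_k$ be the sum of the squares of its elements. Thus $J_0=I$ and $T_0=n$. Write $d=d_{k+1}$ and $M=J_kJ_k^T$. The choice $p_{k+1}=p$ gives $J_{k+1}=\{I-de_p^T/d(p)\}J_k$, and hence

$$T_{k+1}=T_k-2\,\frac{(Md)(p)}{d(p)}+M_{pp}\frac{|d|^2}{d(p)^2}.\tag{15}$$

The rule is to minimize (15) over the indices with $d(p)\ne0$. If $d=0$, the minimum of $f$ has already been found. The rule is causal and needs no extra function values.

**Theorem 3.** For every positive definite quadratic with condition number $\kappa$, this rule gives $\delta_k\ge2^{-k/2}/(3\sqrt{\kappa n})$ for $k<n$, until the minimum is found. For the function (1), with probability tending to one, it gives

$$\delta_k\ge cn^{-1/2}\exp(-Ck/\log n),\qquad k\le K.$$

Thus, for the example, the greatest value of $\delta_K$ over all sequences of discards is $\exp\{-\Theta(n/\log n)\}$ with probability tending to one.

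*Proof.* By conjugacy, the matrix with columns $\xi_j/|\xi_j|$ has least singular value at least $\kappa^{-1/2}$. Write a unit vector $y$ as $J_ky+(y-J_ky)$. Its coefficients in the current directions then have norm at most $\|J_k\|+\sqrt\kappa\,(1+\|J_k\|)$. As $\|J_k\|\ge1$,

$$\delta_k\ge1/(3\sqrt{\kappa T_k}).\tag{16}$$

Average (15) with the weights $d(p)^2/|d|^2$, in the manner of squared-length sampling (Frieze, Kannan and Vempala, 2004). Since $d^TMd\ge0$ and $M$ has trace $T_k$, this gives $T_{k+1}\le2T_k$, and the first assertion follows.

For the second assertion we show that, for $1\le k<K$,

$$\Pr\{\Omega\text{ holds and }T_{k+1}>(1+C/\log n)T_k\}\le n^{-c}.\tag{17}$$

Condition on $\mathcal H_k$, and use the notation of Lemma 1. By (7) we may assume $\rho>0$. Let $\zeta=S''x_k''/\rho$. By (5),

$$B=B_0+\varepsilon N^{-1/2}\gamma\zeta^T,$$

where $\gamma$ is standard normal in $U$ and is independent of $B_0$. Condition on $B_0$ as well. With $\beta=\varepsilon\rho N^{-1/2}$ and a known vector $a$, equation (3) becomes

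$$d'=a-\beta\gamma,\qquad d''=-\Pi_k\{B_0^Td'+\varepsilon N^{-1/2}(\gamma^Td')\zeta\}.$$

For $v\in U$ put $\hat v=(v,-\Pi_kB_0^Tv)$. Let $W$ consist of those $v\in U$ for which $v\perp a$ and $\hat v\perp V_k$. Its codimension in $\mathbb R^N$ is at most $3k+1\le N/6$. Write $\gamma=\gamma_0+\gamma_1$, where $\gamma_1$ is the projection on $W$, and condition finally on $\gamma_0$ and $|\gamma_1|$. Then $\gamma^Td'$ is known, so

$$d=\bar d+\ell\hat\theta,\qquad\ell=\beta|\gamma_1|,$$

where $\bar d$ is known, $\bar d'\perp W$, and $\theta$ is a uniform unit vector in $W$.

The vector $\hat\theta$ is supported on $R_k$ and is orthogonal to $V_k$, so it is fixed by both $J_k$ and $J_k^T$. Therefore $q=(M-I)d=(M-I)\bar d$ is known. Let $\omega_p=\pm1$ be the sign of $q(p)$, taken as $1$ when $q(p)=0$. Whenever $\omega_pd(p)>0$, equation (15) gives

$$T_{k+1}\le T_k+M_{pp}|d|^2/d(p)^2.\tag{18}$$

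Let $y_p$ be the projection of $\omega_pe_p$ on $W$. At least $N/3$ of the indices $p\le N$ satisfy

$$M_{pp}\le8T_k/N,\qquad\bar d(p)^2\le8|\bar d'|^2/N,\qquad|y_p|^2\ge\tfrac12,$$

because these conditions fail for at most $N/8$, $N/8$ and $N/3$ indices respectively. The last condition implies $p\in R_k$. For each $p$ we have $\sum_i(y_p^Ty_i)^2\le1$, so at most sixteen of these inner products exceed $\frac14$. Hence at least $N/48$ of the indices can be selected so that their vectors $y_p$ are at mutual distances of at least $1/\sqrt2$.

For a standard normal vector $z$, Sudakov's inequality now gives $\mathbb E\max_py_p^Tz\ge c\sqrt{\log N}$, the maximum being over the selected indices. By Gaussian concentration, the maximum falls more than $t$ below its mean with probability at most $e^{-t^2/2}$. (For both facts see Ledoux and Talagrand, 1991.) Represent $\theta$ as $z/|z|$, with $z$ standard normal in $W$. Since $|z|\le2\sqrt N$ with probability $1-e^{-cn}$, some selected index has

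$$\omega_p\theta(p)\ge c\sqrt{(\log N)/N},$$

except with probability $n^{-c}$.

Also $|\gamma_1|\ge\frac12\sqrt N$ with probability $1-e^{-cn}$. In that case (7) gives $|\bar d'|\le|d|\le C\ell$ on $\Omega$. For the index just found it follows that

$$\omega_pd(p)\ge\ell N^{-1/2}\big(c\sqrt{\log N}-C\big)\ge c|d|\sqrt{(\log N)/N}.$$

Substitution in (18) proves (17).

Call an iteration bad if the event in (17) occurs. By Markov's inequality, more than $m/\log n$ of the first $\min(m,K)$ iterations are bad with probability at most $n^{-c}\log n$. Apply this to the powers of two up to $2K$. With probability tending to one, $\Omega$ holds and, for every $k\le K$, at most $2k/\log n$ of the first $k$ iterations are bad. These iterations, and the first one, at most double $T_k$. Thus $T_k\le2n\exp(Ck/\log n)$, and (16) completes the proof. ∎

## 8. Discussion

The example shows that the reluctance of Powell's test to accept new directions can be a virtue. When $A$ has unit diagonal, his recommended procedure accepts the displacement $d$ of a co-ordinate sweep only if $\max_id(i)^2\ge d^TAd$ (Powell, 1964, Section 5). On $\Omega$ this requires one component to carry half of $|d|^2$.

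For the function (1), each displacement of plain co-ordinate search has a law that is invariant under $\Gamma_0$. The first moment estimate in the proof of Lemma 3, with $s$ near $N/8$, shows that so large a component has probability at most $e^{-cn}$. With high probability, therefore, the recommended procedure refuses every new direction in its first $K$ iterations, and gains at least $K$ decimal figures in $f$. A causal rule that accepts and retains every new direction gains only $O(\log^3n)$.

The theorems concern the iteration of Section 2. They do not cover methods that postpone an exchange or reorder the co-ordinate searches. Nor do they cover the extra searches of Zangwill (1967), the random steps of Brent (1973), or Powell's suggestion of making the remaining directions conjugate to the new one by projection. They show that some departure of this kind is needed, because the choice of discard is not enough. The results are asymptotic and the constants are large, so they do not locate the number of variables at which the difficulty begins.

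Three questions are left open. The power of $\log n$ in Theorem 2 may be larger than necessary. That theorem, unlike Theorem 1, has not been proved for discards chosen with full knowledge of $f$. Lastly, for the worst quadratic of bounded condition number, the least value of $\log(1/\delta_K)$ that can be guaranteed has been placed only between constant multiples of $n/\log n$ and $n$.
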